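\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{On the number of pieces in piecewise-concave approximations of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least number of concave functions whose maximum approximates a given function to precision $\epsilon$ is determined, up to a factor $1+o(1)$, for three function classes: (a) the general quadratic function over a general convex body, where it is proportional to the largest volume of a spacelike surface in the body, (b) the bilinear function over a product of two convex bodies, where that volume is the geometric mean of their volumes, and (c) the separable sum of quadratic functions, where the volumes multiply. The first result is a min--max theorem of Dilworth type that holds in every signature. It implies that the usual construction, which splits the function into a convex and a concave quadratic, can be wasteful by a factor exponential in the dimension, however the splitting is chosen.
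\end{abstract}

A function $p:\R^n\to\R$ is piecewise-concave in the sense of Zangwill \cite{Zangwill} if
\begin{equation}
p(z)=\max_{i=1,\dots,n_p}p_i(z)
\end{equation}
for some concave pieces $p_i:\R^n\to\R$. Bunin \cite{Bunin} proved that such functions approximate $\mathcal C^2$ functions and separable Lipschitz functions arbitrarily well on bounded sets. In his global optimization method \cite{ERCP} every piece becomes a reverse convex constraint, so the cost of an approximation is its number of pieces. Given a convex body $\X\subset\R^n$, that is, a compact convex set with nonempty interior, we write $N(f,\X,\epsilon)$ for the least $n_p$ with which $\max_{\X}|f-p|\le\epsilon$ can be achieved.

For smooth, strongly convex $f$ the pieces may be taken affine, and the asymptotic value of $N$ comes from Gruber's work on polytopes \cite{Gruber}. Gaubert, McEneaney and Qu \cite{GMQ} extended this to pieces that are paraboloids of one fixed curvature. For an indefinite quadratic function with $k$ positive eigenvalues, the standard construction takes a D.C. (difference of convex) decomposition and replaces the convex part by a maximum of affine functions. The spectral decomposition gives $O(\epsilon^{-k/2})$ pieces, a count that goes back to Vavasis \cite{Vavasis}, and restriction to a $k$-plane on which $f$ is strongly convex shows that this order is right. Pirani \cite{Pirani} recently characterized the decompositions with the best exponent and expressed the number of cuts for a quadratic convex part as a covering number. These results do not say how $N$ depends on $f$ and $\X$, or how far the D.C. construction is from the best one. The work on sharp constants for indefinite functions that we know of concerns piecewise-linear approximation in two variables; see \cite{BHH} and its references.

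In this paper we answer both questions for quadratic functions. Throughout, $f$ is a quadratic form $q$ plus an affine function, $q(z)=\langle z,z\rangle$ for a symmetric bilinear form $\langle\cdot,\cdot\rangle$, and $k\ge1$ is the number of positive eigenvalues of $q$. A dot denotes the Euclidean inner product, $|\cdot|$ the Euclidean norm or volume, and $\|\cdot\|$ the operator norm. A \emph{spacelike surface} in $\X$ is a $\mathcal C^1$ map $F$ from an open set $\Omega\subset\R^k$ into $\X$ such that
\begin{equation}\label{eq:spacelike}
g=\big(\langle\partial_iF,\partial_jF\rangle\big)_{i,j}\succ0
\qquad\text{and}\qquad q\big(F(s)-F(s')\big)>0\quad(s\ne s').
\end{equation}
Its volume is $\int_\Omega\sqrt{\det g}$, and $V(q,\X)$ is the supremum of these volumes. Let $\kappa_k$ be the volume of the unit ball of $\R^k$, let $\vartheta_k$ be the least density of a covering of $\R^k$ by equal balls, and put $c_k=\vartheta_k/\kappa_k$. Our main result, Theorem~\ref{thm:main}, is that
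\begin{equation}\label{eq:main}
N(f,\X,\epsilon)=\big(1+o(1)\big)\,c_k\,V(q,\X)\,(2\epsilon)^{-k/2}\qquad(\epsilon\to0).
\end{equation}
We treat, in this order:
\begin{enumerate}
\item the general quadratic function over a convex body, for which (\ref{eq:main}) is proven,
\item the bilinear function $x\cdot y$ over $\A\times\B$, for which $V=\sqrt{|\A|\,|\B|}$,
\item the separable sum of quadratic functions, for which $V$ is multiplicative.
\end{enumerate}

The lower bound in (\ref{eq:main}) is elementary: one concave piece can be accurate only on a tiny part of a spacelike surface. The substance of the theorem is that there is no other obstruction. Asymptotically, the whole $n$-dimensional body needs no more pieces than the worst $k$-dimensional surface inside it.

We use the classical fact \cite{KT} that the least number of balls of radius $\delta$ covering a convex body $U\subset\R^k$, in the norm $|s|_G=(s^TGs)^{1/2}$ given by a matrix $G\succ0$, is
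\begin{equation}\label{eq:cover}
\big(1+o(1)\big)\,c_k\,|U|\sqrt{\det G}\;\delta^{-k}\qquad(\delta\to0).
\end{equation}
Our problem is also one of covering. For a finite convex combination $\bar z=\sum_i\lambda_iz_i$ we have
\begin{equation}\label{eq:gap}
\sum_i\lambda_if(z_i)-f(\bar z)=\sum_i\lambda_i\,q(z_i-\bar z)=\frac12\sum_{i,j}\lambda_i\lambda_j\,q(z_i-z_j).
\end{equation}
The \emph{gap} of a set $S\subset\R^n$ is the supremum of (\ref{eq:gap}) over the convex combinations of its points. For bounded $S$, let $N_\delta(S)$ be the least number of sets of gap at most $\delta^2$ that cover $S$.

\begin{theorem}[Covering formulation and lower bound]\label{thm:lower}
Let $\X$ be a convex body. Then $N(f,\X,\epsilon)=N_\delta(\X)$ for $\delta=\sqrt{2\epsilon}$, and
\begin{equation}
\liminf_{\delta\to0}\ \delta^kN_\delta(\X)\ge c_k\,V(q,\X).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $|f-p|\le\epsilon$ on $\X$. The sets $S_j=\{z\in\X:p_j(z)\ge f(z)-\epsilon\}$ cover $\X$. Each has gap at most $2\epsilon$, because points $z_i\in S_j$ satisfy
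\[
\sum_i\lambda_if(z_i)-\epsilon\le\sum_i\lambda_ip_j(z_i)\le p_j(\bar z)\le f(\bar z)+\epsilon .
\]
Conversely, let $S\subset\X$ be nonempty with gap at most $2\epsilon$, and let $L$ be a Lipschitz constant of $f$ on $\X$. Define
\begin{equation}\label{eq:piece}
p_S(z)=\sup\Big\{\sum_i\lambda_if(z_i)-L\,|z-\bar z|\Big\}-\epsilon,
\end{equation}
the supremum running over the convex combinations of points of $S$. This function is finite and concave on $\R^n$. It is at least $f-\epsilon$ on $S$ and at most $f+\epsilon$ on $\X$. The first claim follows.

Now let $F$ be a spacelike surface in $\X$ and let $v$ be any number below its volume. There are finitely many disjoint closed cubes $U_j\subset\Omega$ and matrices $G_j\succ0$ with
\begin{equation}\label{eq:patch}
q\big(F(s)-F(s')\big)\ge|s-s'|_{G_j}^2\quad(s,s'\in U_j),\qquad \sum_j|U_j|\sqrt{\det G_j}>v .
\end{equation}
Indeed, since $F$ is $\mathcal C^1$, we may fix a small $\tau>0$, take slightly shrunken cubes of a fine grid in a large compact part of $\Omega$, and let $G_j$ be the value of $(1-\tau)g$ at the center of $U_j$.

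By (\ref{eq:spacelike}) and compactness, $q(F(s)-F(s'))$ has a positive lower bound for $s,s'$ in different cubes. Two points of a set $S$ of gap at most $\delta^2$ satisfy $q(z-z')\le4\delta^2$. For small $\delta$, such a set therefore meets at most one $F(U_j)$. If it meets one, let $Y$ be the closure of $U_j\cap F^{-1}(S)$. By (\ref{eq:gap}) and (\ref{eq:patch}), every convex combination $\bar s$ of points $s_i\in Y$ satisfies $\sum_i\lambda_i|s_i-\bar s|_{G_j}^2\le\delta^2$. The center of the smallest $G_j$-ball containing $Y$ is a convex combination of points of $Y$ on its boundary, so the radius of that ball is at most $\delta$. Applying (\ref{eq:cover}) to each cube gives $\delta^kN_\delta(\X)\ge c_kv$ for small $\delta$.
\end{proof}

To match this bound we will lay the pieces along the normal spaces of a surface of nearly maximal volume. An exact maximizer has a free boundary on $\partial\X$, and we avoid the question of its regularity by replacing $\X$ with a smooth weight $e^{-W}$.

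Let $q(x,y)=|x|^2-|y|^2$ on $\R^k\times\R^l$. For a map $u:\R^k\to\R^l$ with $\|Du\|<1$, the graph $F(x)=(x,u(x))$ has the metric $g=I-Du^TDu$, whose inverse we write as $(g^{ij})$. Its normal space with respect to $\langle\cdot,\cdot\rangle$ consists of the vectors
\begin{equation}\label{eq:normal}
\nu(x,b)=\big(Du(x)^Tb,\ b\big),\qquad b\in\R^l,
\end{equation}
and $q$ is negative definite on it. We write $u_{ij}$ for $\partial_i\partial_ju$. Equation (\ref{eq:pde}) below is the Euler--Lagrange equation of the weighted volume $\int e^{-W(F)}\sqrt{\det g}$. Without a weight, its Dirichlet problem was solved by Bartnik and Simon \cite{BS} for $l=1$ and by Li \cite{Li} in general. Like Li, we obtain the gradient bound from Bochner's formula.

\begin{theorem}[Existence of weighted maximal graphs]\label{thm:pde}
Let $\T$ be a flat $k$-dimensional torus and let $R>0$. Let $W:\T\times\R^l\to\R$ be smooth, with $y\cdot W_y(x,y)>0$ whenever $|y|=R$. Then there is a smooth map $u:\T\to\R^l$ with $|u|<R$, $\max\|Du\|<1$ and
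\begin{equation}\label{eq:pde}
\sum_{i,j}g^{ij}u_{ij}=W_y(x,u)+Du\,W_x(x,u).
\end{equation}
\end{theorem}

\begin{proof}
The functions $W^t=tW+(1-t)|y|^2/2$, $0\le t\le1$, all satisfy the hypothesis. Let $\Lambda$ bound $|DW^t|$ and $\|D^2W^t\|$ for $|y|\le R$. Consider any $\mathcal C^{2,1/2}$ solution $u$ of (\ref{eq:pde}) for some $W^t$, with $|u|\le R$ and $\|Du\|<1$. Each component of $u$ solves a scalar linear elliptic equation whose data are as regular as $Du$, so $u$ is smooth by Schauder theory \cite[Ch.~6]{GT}. We drop the superscript $t$ and establish three properties, with constants that do not depend on $t$ or $u$.

\begin{enumerate}
\item \emph{We have $|u|<R$.} At a maximum of $|u|^2$ we have $Du^Tu=0$ and $\sum g^{ij}\,u\cdot u_{ij}\le0$. Equation (\ref{eq:pde}) gives $u\cdot W_y\le0$ there, which excludes $|u|=R$.

\item \emph{We have $\|Du\|\le\sigma$ for a constant $\sigma<1$.} Let $\nabla$, $\Delta$ and $\mathrm{Ric}$ refer to the Riemannian metric $g$, let $(e_i)$ be a $g$-orthonormal tangent frame, and let $\top$ and $\perp$ mark tangential and normal parts. Let $\II$ be the second fundamental form of the graph, with trace $H=(\sum g^{ij}\partial_i\partial_jF)^\perp$. Put $Z=(W_x,-W_y)$, so that $\langle Z,v\rangle=DW\cdot v$. Pairing with the vectors (\ref{eq:normal}) shows that (\ref{eq:pde}) means $H=-Z^\perp$.

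For a tangent vector $\xi$, the Gauss equation and the chain rule give
\begin{align*}
\mathrm{Ric}(\xi,\xi)&=\langle H,\II(\xi,\xi)\rangle-\sum_iq\big(\II(\xi,e_i)\big),\\
\nabla^2(W\circ F)(\xi,\xi)&=D^2W(\xi,\xi)+\langle Z,\II(\xi,\xi)\rangle .
\end{align*}
The terms with $\II(\xi,\xi)$ cancel when these are added. For the operator $\cL\phi=\Delta\phi-\langle Z^\top,\nabla\phi\rangle$, Bochner's formula \cite{BE} reads
\[
\tfrac12\cL|\nabla\phi|_g^2=|\nabla^2\phi|_g^2+\langle\nabla\phi,\nabla\cL\phi\rangle+\big(\mathrm{Ric}+\nabla^2(W\circ F)\big)(\nabla\phi,\nabla\phi).
\]
Fix a unit vector $b\in\R^l$, and put $e=(0,-b)$ and $\phi=b\cdot u=\langle e,F\rangle$. Then
\[
\nabla\phi=e^\top,\qquad\nabla^2\phi=\langle\II,e^\perp\rangle,\qquad\cL\phi=-\langle Z,e\rangle=b\cdot W_y .
\]
Let $w=q(e^\top)=b^TDu\,g^{-1}Du^Tb$, so that $-q(e^\perp)=1+w$. With $a=-\sum_iq(\II(e^\top,e_i))\ge0$, we obtain
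\[
\tfrac12\cL w=|\nabla^2\phi|_g^2+a+D^2W(e^\top,e^\top-e).
\]
We also have $\frac12\nabla_iw=\nabla^2\phi(e_i,e^\top)=\langle\II(e_i,e^\top),e^\perp\rangle$. The Cauchy--Schwarz inequality, used once in the tangent space and once in the normal space, gives
\[
\tfrac14|\nabla w|_g^2\le w\,|\nabla^2\phi|_g^2,\qquad\tfrac14|\nabla w|_g^2\le(1+w)\,a .
\]
Hence $|\nabla^2\phi|_g^2+a\ge|\nabla w|_g^2/(2+2w)$, and so
\begin{equation}\label{eq:log}
\cL\ln(1+w)\ge\frac{2\,D^2W(e^\top,e^\top-e)}{1+w}.
\end{equation}

Put $K=4\Lambda+1$, and choose $x\in\T$ and the unit vector $b$ to maximize $\ln(1+w)+K|u|^2$. At this point $b$ maximizes $w$, so $1+w=(1-\|Du\|^2)^{-1}$. Every tangent vector there satisfies $|\xi|^2\le2(1+w)q(\xi)$, and in particular $|e^\top|\le\sqrt2\,(1+w)$. The right side of (\ref{eq:log}) is thus at least $-8\Lambda(1+w)$. Since $\cL u=W_y$, we also have $\cL|u|^2\ge2w-2R\Lambda$. At the maximum, therefore,
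\[
0\ge-8\Lambda(1+w)+K(2w-2R\Lambda)=2w-8\Lambda-2KR\Lambda .
\]
It follows that $(1-\|Du\|^2)^{-1}\le(1+4\Lambda+KR\Lambda)\exp(KR^2)$ on all of $\T$.

\item \emph{The second derivatives of $u$ are uniformly bounded.} Suppose not, and take a sequence of solutions along which $m=\max|D^2u|=|D^2u(x_0)|$ tends to infinity. The maps
\[
v(x)=m\big(u(x_0+x/m)-u(x_0)\big),\qquad x\in\R^k,
\]
satisfy $v(0)=0$, $\|Dv\|\le\sigma$ and $|D^2v|\le1=|D^2v(0)|$. The coefficients $g^{ij}(Dv)$ are uniformly elliptic and uniformly Lipschitz. By (\ref{eq:pde}), $\sum g^{ij}(Dv)v_{ij}$ is $O(1/m)$ in the Lipschitz norm. The interior Schauder estimates give a subsequence that converges in $\mathcal C^2$ on compact sets. Its limit is a smooth solution of $\sum g^{ij}(Dv)v_{ij}=0$ on $\R^k$ with $\|Dv\|\le\sigma<1$. The Bernstein theorem for maximal spacelike graphs \cite{Ishihara,JX} states that every such solution is affine. This contradicts $|D^2v(0)|=1$.
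\end{enumerate}

These properties bound the $\mathcal C^{1,1/2}$ norm of $u$ by a constant $C$. Let $\mathcal O$ be the bounded open set of those $v\in\mathcal C^{1,1/2}(\T,\R^l)$ that have norm below $C+1$ and satisfy $\max|v|<R$ and $\max\|Dv\|<(1+\sigma)/2$. Return to the original $W$. For $v\in\overline{\mathcal O}$, let $\Psi(v)$ be the unique solution $u$ of the linear equation
\[
\sum_{i,j}g^{ij}(Dv)\,u_{ij}-u=W_y(x,v)+Dv\,W_x(x,v)-v .
\]
By Schauder theory, $\Psi$ is continuous and its range is bounded in $\mathcal C^{2,1/2}$, so it is a compact map. The equation $v=t\Psi(v)$ is (\ref{eq:pde}) for $W^t$. By Properties 1--3 it has no solution on $\partial\mathcal O$ for $0\le t\le1$. Since $0\in\mathcal O$, the Leray--Schauder degree of $I-\Psi$ on $\mathcal O$ is $1$, and $\Psi$ has a fixed point.
\end{proof}

No convexity of $W$ was needed for existence. It enters in the next proof, where it shows that, inside $\X$, a thin bundle of normal spaces has no cross-section larger than the weighted volume of its base. Li \cite{Li} used the arithmetic--geometric mean inequality on the normal bundle in this way to show that maximal graphs maximize volume. Reaching every point from a minimum of a distance function is the Alexandrov--Bakelman--Pucci argument, as applied to submanifolds by Brendle \cite{Brendle}. One difficulty then remains: the cross-sections change shape along the bundle, so no single covering is efficient for all of them. We handle this with shifted grids, in the manner of Hochbaum and Maass \cite{HM}.

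\begin{theorem}[Optimal approximation of quadratic functions]\label{thm:main}
Let $f$ be a quadratic function whose quadratic part $q$ has $k\ge1$ positive eigenvalues, and let $\X$ be a convex body. Then $0<V(q,\X)<\infty$ and
\begin{equation}
\lim_{\epsilon\to0}\ (2\epsilon)^{k/2}\,N(f,\X,\epsilon)=c_k\,V(q,\X).
\end{equation}
\end{theorem}

\begin{proof}
For a bounded set $S$, define its cost by
\[
\cC(S)=\limsup_{\delta\to0}\ \delta^kN_\delta(S)/c_k .
\]
The cost is monotone and finitely subadditive. By Theorem~\ref{thm:lower}, the limit formula follows once we show that $\cC(\X)\le V(q,\X)$.

We first pass to the quotient by the kernel of $q$. By (\ref{eq:gap}) this does not change $N_\delta(\X)$. It does not change $V$ either. Spacelike surfaces project to spacelike surfaces of the same volume. A surface in the image of $\X$ can be shrunk slightly into the interior of the image and then lifted, since a partition of unity gives a smooth section from that interior into $\X$.

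We may thus assume that $q(x,y)=|x|^2-|y|^2$ on $\R^k\times\R^l$ and, after a translation, that $0$ is interior to $\X$. If $l=0$, what follows remains valid with $y$, $u$ and $b$ absent. Choose $R$ so that $2\X$ lies in the open ball of radius $R$ about $0$. Put $Q=[-3R,3R]^k$ and fix $\eta\in(0,1)$.

Take a ball of radius $r$ about $0$ inside $(\eta/4)\X$. Mollify the Euclidean distance to $(1+\eta/2)\X$ with a nonnegative kernel supported in this ball, and multiply the result by $r^{-1}\ln(1/\eta)$. We obtain a smooth convex function $W_0\ge0$ with
\begin{equation}\label{eq:weight}
W_0=0\ \text{ on }\X,\qquad e^{-W_0}\le\eta\ \text{ outside the interior of }(1+\eta)\X .
\end{equation}
At a point $z=(x,y)$ with $|y|=R$, the gradient of $W_0$ is an average of positive multiples of vectors $z-z'$ with $z'\in2\X$. Hence $y\cdot\partial_yW_0>0$ there.

Let $\chi:\R^k\to\R^k$ be smooth, $10R$-periodic in each variable, and equal to the identity on $[-4R,4R]^k$. Apply Theorem~\ref{thm:pde} to $W(x,y)=W_0(\chi(x),y)$, and regard the solution $u$ as a periodic map on $\R^k$. Put $\sigma=\max\|Du\|<1$ and $F(x)=(x,u(x))$, and define
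\begin{align*}
E(x,b)&=F(x)+\nu(x,b), & \omega(x)&=e^{-W_0(F(x))}\sqrt{\det g(x)},\\
M(x,b)&=\big(g_{ij}(x)+b\cdot u_{ij}(x)\big)_{i,j}, & G(x,b)&=M g^{-1}M .
\end{align*}
Let $\K$ be the compact set of pairs $(x,b)$ with $x\in Q$, $|b|\le2R$ and $\sqrt{\det G(x,b)}\le\omega(x)$. The construction has five properties.

\begin{enumerate}
\item \emph{We have $\int_Q\omega\le(1+\eta)^kV(q,\X)+\eta|Q|$.} Let $\Omega$ be the set of $x$ for which $F(x)$ is interior to $(1+\eta)\X$. Since $u$ is $\sigma$-Lipschitz, the restriction of $F/(1+\eta)$ to $\Omega$ is a spacelike surface in $\X$. We have $\omega\le\sqrt{\det g}$ on $\Omega$, and $\omega\le\eta$ elsewhere by (\ref{eq:weight}).

\item \emph{We have $\X\subset E(\K)$.} Let $z=(x_0,y_0)\in\X$, and consider
\[
\psi(x)=\tfrac12\,q\big(z-F(x)\big)=\tfrac12|x-x_0|^2-\tfrac12|y_0-u(x)|^2 .
\]
Since $\psi(x_0)\le0$ and $|y_0-u|\le2R$, this function attains its minimum over $\R^k$ at a point $x$ with $|x-x_0|\le2R$. In particular $x\in Q$. The first-order condition says that $z-F(x)$ is normal, so $z=E(x,b)$ with $b=y_0-u(x)$ and $|b|\le2R$.

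The Hessian of $\psi$ at $x$ is $M(x,b)$. The eigenvalues $\mu_1,\dots,\mu_k$ of $g^{-1}M$ are therefore nonnegative. Near $F(x)$ we have $W=W_0$, so (\ref{eq:pde}) and the convexity of $W_0$ give
\[
\sum_i(\mu_i-1)=b\cdot\sum_{i,j}g^{ij}u_{ij}=DW_0(F(x))\cdot\big(z-F(x)\big)\le W_0(z)-W_0(F(x)).
\]
As $W_0(z)=0$ and $\mu\le e^{\mu-1}$, we conclude that
\[
\sqrt{\det G(x,b)}=\sqrt{\det g(x)}\,\prod_i\mu_i\le\omega(x).
\]

\item \emph{Let $U\subset Q$ be a box, let $B\subset\R^l$ be bounded, and suppose that $G\preceq\bar G$ on $U\times B$ for a constant matrix $\bar G\succ0$. Then $\cC(E(U\times B))\le|U|\sqrt{\det\bar G}$.}

Fix $x_0\in U$, and let $P$ be the projection onto the tangent space at $x_0$ along the normal space. The form $q\circ P$ is positive semidefinite and dominates $q$. By (\ref{eq:gap}), the gap of any set $S$ is thus at most $\sup_{z\in S}q(P(z-F(x_0)))$.

We have $q(Pv)=\xi^Tg(x_0)^{-1}\xi$, where $\xi_j=\langle v,\partial_jF(x_0)\rangle$. For $v=E(x,b)-F(x_0)$, the vector $\xi$ vanishes at $x=x_0$, and its derivative in $x$ at that point is $M(x_0,b)$. Hence
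\[
q\big(P(E(x,b)-F(x_0))\big)=(x-x_0)^TG(x_0,b)(x-x_0)+O(|x-x_0|^3),
\]
uniformly for $x,x_0\in U$ and $b\in B$. For fixed $\tau\in(0,1)$ and small $\delta$, the set
\[
\big\{E(x,b):\ x\in U,\ |x-x_0|_{\bar G}\le(1-\tau)\delta,\ b\in B\big\}
\]
therefore has gap at most $\delta^2$. Cover $U$ by $\bar G$-balls of radius $(1-\tau)\delta$ as in (\ref{eq:cover}). Their centers may be taken in $U$, by nearest-point projection in the same norm. Letting $\tau\to0$ proves the property.

\item \emph{Let $S_1,\dots,S_J$ be bounded sets with $q(z-z')\le0$ whenever $z$ and $z'$ are taken from different sets. Then $\cC(\bigcup_jS_j)=\max_j\cC(S_j)$.}

Let $Y_j\subset S_j$ have gap at most $\delta^2$. For a convex combination that puts total weight $t_j$ on $Y_j$, the last expression in (\ref{eq:gap}) is at most $\sum_jt_j^2\delta^2\le\delta^2$. So $\bigcup_jY_j$ has gap at most $\delta^2$. Optimal covers of the sets $S_j$ can thus be merged member by member, and $N_\delta(\bigcup_jS_j)=\max_jN_\delta(S_j)$.

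\item \emph{We have $\cC(E(\K))\le\int_Q\omega$.} Write $[U,B]$ for $E(\K\cap(U\times B))$. Fix $\zeta>0$ and an integer $m\ge2$. There is an $h>0$ such that
\begin{equation}\label{eq:block}
\cC([U,B])\le|U|\big(\max_U\omega+\zeta\big)
\end{equation}
for every box $U\subset Q$ and every set $B\subset\R^l$ of diameters at most $h$. To see this, choose $\tau>0$ with $\sqrt{\det(G+\tau I)}\le\omega+\zeta$ on $\K$. If $h$ is small and $U\times B$ contains a point $(x_0,b_0)\in\K$, uniform continuity lets us apply Property 3 with $\bar G=G(x_0,b_0)+\tau I$.

Choose $\rho>0$ with $m\rho\sqrt l\le h$. By (\ref{eq:normal}),
\[
q\big(E(x,b)-E(x,b')\big)\le-(1-\sigma^2)|b-b'|^2 .
\]
Consequently, if $Q$ is cut into sufficiently small equal cubes $U$, each has diameter at most $h$ and satisfies
\begin{equation}\label{eq:sep}
q\big(E(x,b)-E(x',b')\big)\le0\quad\text{for }(x,b),(x',b')\in\K,\ \ x,x'\in U,\ \ |b-b'|\ge\rho .
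\end{equation}

Fix one such cube and put $\beta=|U|(\max_U\omega+\zeta)$. Cut $U$ into $m$ equal slabs $U_1,\dots,U_m$, and cut $\R^l$ into the cells $B_\alpha=\rho(\alpha+[0,1]^l)$, $\alpha\in\mathbb Z^l$. Only finitely many of the sets $[U_j,B_\alpha]$ are nonempty. Call the pair $(j,\alpha)$ a \emph{wall} if $\alpha_i\equiv j\pmod m$ for some $i$.

For fixed $j$, the cells $B_\alpha$ for which $(j,\alpha)$ is not a wall make up cubes $B$ of side $(m-1)\rho$, at mutual distances at least $\rho$. Each set $[U_j,B]$ costs at most $\beta/m$ by (\ref{eq:block}). By (\ref{eq:sep}) and Property 4, so does their union. Summing over $j$, the pairs that are not walls cost at most $\beta$ in total.

Sort the walls into $l2^l$ groups, according to an index $i$ with $\alpha_i\equiv j\pmod m$ and the parity vector of $\alpha$. Within a group, $\alpha$ determines $j$. Two different members therefore have different vectors $\alpha$ of the same parity, and their cells are at least $\rho$ apart. By (\ref{eq:block}), (\ref{eq:sep}) and Property 4, each group costs at most $\beta/m$.

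Thus $\cC([U,\R^l])\le(1+l2^l/m)\beta$. Summing over the cubes $U$ and letting their size tend to zero gives
\[
\cC(E(\K))\le\Big(1+\frac{l2^l}{m}\Big)\Big(\int_Q\omega+\zeta|Q|\Big).
\]
We then let $m\to\infty$ and $\zeta\to0$.
\end{enumerate}

Theorem~\ref{thm:lower} and Properties 2, 5 and 1 now yield
\[
V(q,\X)\le\cC(\X)\le\int_Q\omega\le(1+\eta)^kV(q,\X)+\eta|Q| .
\]
Here $V$ is finite because $\omega\le1$, and it is positive because $\X$ contains a small ball of the plane $y=0$. Since $Q$ does not depend on $\eta$, letting $\eta\to0$ completes the proof.
\end{proof}

When $k=1$ or $l=1$, the sign of $q(z-z')$ describes comparability in a partial order, and the identity $\cC(\X)=V(q,\X)$ is a continuous relative of the theorems of Mirsky and Dilworth. When $k,l\ge2$ there is no such order, and the identity depends on the convexity of $\X$. For example, identify $\R^2\times\R^2$ with $\mathbb C\times\mathbb C$ and take five small equal balls centered at the points $(e^{2\pi ij/5},e^{4\pi ij/5})$. The form $q(z-z')$ is negative between cyclically adjacent balls and positive between the others. A spacelike surface meets at most two of the balls, and so does a set of small gap. The union of the balls therefore has $\cC\ge\frac54V$.

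The theorem is asymptotic, and its proof gives no rate of convergence. The constant $\vartheta_k$ is unavoidable, as it already appears for $f(z)=|z|^2$. It is known exactly for $k\le2$, and $1\le\vartheta_k=O(k\ln k)$ by Rogers' bound \cite{Rogers}.

The result also applies to models far more general than a maximum of concave functions. A mixed-integer convex formulation with $d$ integer variables \cite{LVZ} is a closed convex set in a space of any dimension, with $d$ coordinates required to be integers. It has precision $\epsilon$ if the projection of its feasible points onto $\R^{n+1}$ lies between the hypographs of $f-\epsilon$ and $f+\epsilon$ over $\X$. The least possible $d$ is determined to within an additive $O(\log(k+1))$, whatever $n$, $f$ and $\X$ may be.

\begin{corollary}[Number of integer variables]
In the setting of Theorem~\ref{thm:main}, let $d(\epsilon)$ be the least number of integer variables in a formulation of precision $\epsilon$. As $\epsilon\to0$,
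\begin{equation}
-o(1)\le d(\epsilon)-\log_2\frac{V(q,\X)}{\kappa_k(2\epsilon)^{k/2}}\le1+\log_2\vartheta_k+o(1).
\end{equation}
\end{corollary}

\begin{proof}
For the upper bound, label the pieces of an optimal approximation by distinct vectors in $\{0,1\}^d$, where $d=\lceil\log_2N\rceil$. Append each label to the hypograph of its piece over $\X$. The convex hull of the resulting sets is a formulation of precision $\epsilon$.

For the lower bound we use the parity argument of \cite{LVZ}. Assign to each $z\in\X$ the parity vector of the integer coordinates of a feasible point above $(z,f(z)-\epsilon)$. If $z$ and $z'$ receive the same vector, the midpoint of these feasible points is feasible. This gives $q(z-z')\le4\delta^2$, where $\delta=\sqrt{2\epsilon}$. With the cubes of (\ref{eq:patch}) and small $\delta$, each of the $2^d$ classes meets at most one $F(U_j)$, and its preimage in $U_j$ has $G_j$-diameter at most $2\delta$. The isodiametric inequality gives $2^d\kappa_k\delta^k>v$, and $v$ can be taken arbitrarily close to $V(q,\X)$.
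\end{proof}

For the bilinear function, the largest spacelike surface is the graph of an optimal transport map. This property of transport maps is due to Warren \cite{Warren} and to Kim, McCann and Warren \cite{KMW}, and we repeat their short argument in the first half of the next proof.

\begin{corollary}[Optimal approximation of the bilinear function]
Let $\A,\B\subset\R^k$ be convex bodies and let $f_b(x,y)=x\cdot y$. Then
\begin{equation}\label{eq:bilinear}
N(f_b,\A\times\B,\epsilon)=\big(1+o(1)\big)\,c_k\sqrt{|\A|\,|\B|}\;(2\epsilon)^{-k/2}.
\end{equation}
Moreover, fix any decomposition of $f_b$ into a convex and a concave quadratic function. Let $N_{DC}(\epsilon)$ be the least number of affine pieces that approximate the convex part to precision $\epsilon$ over $\A\times\B$, and let $\Gamma=\liminf_{\epsilon\to0}N_{DC}(\epsilon)/N(f_b,\A\times\B,\epsilon)$. Then $\Gamma>1$ unless $\B$ is an affine image of $\A$. If $\A=[0,1]^k$, $\B$ is the unit ball and $4$ divides $k$, then $\Gamma\ge2^{k/4}/k$.
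\end{corollary}

\begin{proof}
The form $x\cdot y$ has $k$ positive eigenvalues. Let $F=(F^1,F^2)$ be a spacelike surface in $\A\times\B$. By (\ref{eq:spacelike}), both $F^1$ and $F^2$ are injective. We have $(DF^1)^TDF^2=g+J$ with $J$ skew-symmetric, and
\[
\det(g+J)=\det g\,\det(I+g^{-1/2}Jg^{-1/2})\ge\det g .
\]
By the Cauchy--Schwarz inequality,
\[
\int_\Omega\sqrt{\det g}\le\int_\Omega\sqrt{|\det DF^1|\,|\det DF^2|}\le\sqrt{|\A|\,|\B|}.
\]
The theorems of Brenier \cite{Brenier} and Caffarelli \cite{Caffarelli} provide a convex $\mathcal C^2$ function $\varphi$ on the interior of $\A$, with gradient in $\B$ and with $\det D^2\varphi=|\B|/|\A|$. The surface $F(s)=(s,\nabla\varphi(s))$ is spacelike, has $g=D^2\varphi$, and attains the bound. Theorem~\ref{thm:main} now gives (\ref{eq:bilinear}).

Let $q_+$ be the quadratic form of the convex part, so that $q_+(x,y)\ge x\cdot y$. Its rank is at least $k$, and $N_{DC}(\epsilon)\ge N(q_+,\A\times\B,\epsilon)$. If the rank exceeds $k$, then $\Gamma=\infty$ by Theorem~\ref{thm:main}. Otherwise $q_+=|P_1x+P_2y|^2$ for two $k\times k$ matrices, and the same theorem gives
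\begin{equation}\label{eq:ratio}
\Gamma\ge\frac{|P_1\A+P_2\B|}{\sqrt{|\A|\,|\B|}} .
\end{equation}
The matrix $P_1$ is invertible, because $P_1x=0$ implies $|P_2y|^2\ge t\,x\cdot y$ for all $t$ and $y$. The same holds for $P_2$. With $C=P_1^{-T}P_2^{-1}$ we have $|x+y|^2\ge x\cdot Cy$ for all $x,y$. The choice $x=Cy/2-y$ gives $|Cy|^2\le4\,y\cdot Cy$. Hence $\|C\|\le4$ and $|\det P_1\det P_2|\ge4^{-k}$. By the Brunn--Minkowski inequality,
\[
|P_1\A+P_2\B|\ge2^k\sqrt{|P_1\A|\,|P_2\B|}\ge\sqrt{|\A|\,|\B|},
\]
and the first inequality is strict unless $P_1\A$ and $P_2\B$ are homothetic.

For the cube and the ball, put $S=P_2^{-1}P_1$. For $I\subset\{1,\dots,k\}$, let $v_I$ be the $|I|$-dimensional volume spanned by the columns of $S$ indexed by $I$. Steiner's formula gives $|S\A+\B|=\sum_I\kappa_{k-|I|}v_I$. We keep the terms with $|I|=k/2$ and use $v_Iv_{I^c}\ge|\det S|$ to obtain
\[
|P_1\A+P_2\B|\ge|\det P_2|\,\kappa_{k/2}\binom{k}{k/2}\sqrt{|\det S|}\ge2^{-k}\kappa_{k/2}\binom{k}{k/2}.
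\]
Finally, $\kappa_{k/2}^2/\kappa_k=\binom{k/2}{k/4}$ and $\binom{2j}{j}\ge4^j/(2\sqrt j)$. So (\ref{eq:ratio}) gives $\Gamma\ge2^{k/4}/(\sqrt2\,k^{3/4})\ge2^{k/4}/k$.
\end{proof}

To leading order, then, the optimal number of pieces does not depend on the shapes of $\A$ and $\B$, whereas the number produced by a quadratic D.C. decomposition does. The loss cannot be removed by a better choice of that decomposition.

The separable case follows from the proof of Theorem~\ref{thm:main}.

\begin{corollary}[Optimal approximation of a separable quadratic function]
Let $f_s(z)=\sum_{j=1}^Jf_j(z_j)$ over $\X=\X_1\times\dots\times\X_J$, where each $\X_j$ is a convex body and each $f_j$ is a quadratic function whose form $q_j$ has $k_j\ge1$ positive eigenvalues. With $k=\sum_jk_j$,
\begin{equation}
N(f_s,\X,\epsilon)=\big(1+o(1)\big)\,c_k\,(2\epsilon)^{-k/2}\prod_{j=1}^JV(q_j,\X_j).
\end{equation}
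\end{corollary}

\begin{proof}
A product of spacelike surfaces is spacelike, so $V(q,\X)\ge\prod_jV(q_j,\X_j)$.

For the reverse inequality, carry out the construction in the proof of Theorem~\ref{thm:main} for each factor, with common values of $R$ and $\eta$. This gives $Q_j$, $u^j$, $\omega_j$ and $\K_j$. Put $Q=\prod_jQ_j$, $u=(u^1,\dots,u^J)$, $\omega=\prod_j\omega_j$ and $\K=\prod_j\K_j$. The map $E$ defined by $u$ is the product of the maps of the factors, and $G$ is block diagonal. Hence $\X\subset E(\K)$, and $\sqrt{\det G}\le\omega$ on $\K$.

Properties 3--5 used only this last inequality, the compactness of $\K$, the continuity of $\omega$, and the fact that $u$ is smooth with $\max\|Du\|<1$. Therefore
\[
V(q,\X)=\cC(\X)\le\prod_j\int_{Q_j}\omega_j\le\prod_j\Big((1+\eta)^{k_j}V(q_j,\X_j)+\eta|Q_j|\Big).
\]
Letting $\eta\to0$ and applying Theorem~\ref{thm:main} finishes the proof.
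\end{proof}

\end{document}
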